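# Optimality beyond the Round-Robin Regime for Restless Bandits with Imperfect Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player faces $N$ independent copies of a positively correlated two-state Markov chain and activates $M<N$ of them in each slot. An activated chain in the good state pays a reward, except that it goes undetected with probability $\epsilon$. Liu, Weber and Zhang identify their index algorithm with the myopic policy in this setting, and prove it optimal when $\epsilon\le\epsilon_*=p_{01}p_{10}/(p_{11}p_{00})$. For the stationary initial belief, we raise this bound to $\min\{\sqrt{\epsilon_*},\,p_{10}/p_{00}\}$ for all $N$, $M$, horizons and discount factors. If $M=1$ or $p_{01}\le p_{10}$, we raise it to $\sqrt{\epsilon_*}$. For the average reward, these results hold from every initial belief. For the discounted infinite-horizon problem with stationary start, we also prove exact optimality for every $\epsilon<1$ once $N$ exceeds an explicit bound.

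## 1 Introduction

In a multi-armed bandit, a player repeatedly chooses between earning reward now and learning for later. When unchosen arms are frozen, an index policy is optimal (Gittins, 1979). When they keep evolving, the bandit is *restless* and the problem is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Whittle (1988) obtained an index for this case by Lagrangian relaxation, but exact optimality is known for few models.

In this paper we study the two-state model with observation errors of Liu, Weber and Zhang (2021). Their threshold and indexability theorems concern a single arm in the relaxed problem; Niño-Mora (2026) develops that subject further. We improve their guarantee for the original $N$-armed problem, Theorem 4. It treats identical arms with $p_{11}\ge p_{01}$, for which any strictly increasing index gives the myopic policy. It states that this policy is optimal if
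$$\epsilon\le\epsilon_*:=\frac{p_{01}p_{10}}{p_{11}p_{00}} .$$
Under this condition one failure sends any arm to the back of the queue, so the policy is a round robin. The condition is severe for persistent arms. For $p_{11}=p_{00}=0.9$ it allows an error rate of $1.2\%$, whereas our Theorem 1 allows $11.1\%$. Our Theorem 2 allows every error rate when there are enough arms.

For perfect observations, optimality is due to Ahmad et al. (2009) and Ahmad and Liu (2009). Liu, Zhao and Krishnamachari (2010) introduced the bound $\epsilon_*$ and settled $N=2$. Wang et al. (2012a) treated general $N$ and $M$ under the same bound; see also Jiang and Xi (2013). The only result we know that goes beyond $\epsilon_*$ is that of Wang et al. (2012b). It allows any $\epsilon$, but over an infinite horizon it needs $\beta(p_{11}-p_{01})\le 1/2$, where $\beta$ is the discount factor.

Beyond $\epsilon_*$, a failed arm can return to the middle of the queue, and the multi-affine queue recursion of the earlier proofs is unavailable. We keep their idea of interchanging two arms, but control the interchange by bounding the value of perfect information about one arm. We also use the convexity of value functions (Smallwood and Sondik, 1973) and the general idea of relaxing a problem by granting information (Brown, Smith and Sun, 2010).

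Section 2 formulates the model and proves the square-root bound. Section 3 treats arbitrary error rates. Section 4 gives examples and states what remains open.

## 2 Main Results

### 2.1 System Model and Belief Vector

Each arm has states $1$ (good) and $0$ (bad). Write
$$a=p_{01},\quad b=p_{10},\quad q=p_{11}=1-b,\quad \rho=q-a,\quad \kappa=1-\epsilon ,$$
and assume $0<a<q<1$, $0<\epsilon<1$ and $0<\beta\le1$.

An activated arm in state $1$ returns an acknowledgement (ACK) and a unit reward with probability $\kappa$. An arm in state $0$ returns none. The *belief* $x$ of an arm is the conditional probability that it is good. Its *posterior* at the end of the slot is $1$ after an ACK, $\phi x$ after an observation without ACK, and $x$ if it is unobserved. A posterior $z$ becomes the belief $Tz$ in the next slot. Here
$$\phi x=\frac{\epsilon x}{1-\kappa x},\qquad Tz=a+\rho z .$$
The map $\phi$ multiplies the odds $x/(1-x)$ by $\epsilon$, and comparing odds gives $T\phi x\ge\phi Tx$. The stationary belief is $\omega_o=a/(a+b)$.

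An action is *myopic* if it activates $M$ arms with the largest beliefs. For a function $F$ on $[0,1]$, put
$$OF(x)=\kappa xF(1)+(1-\kappa x)F(\phi x).$$
Let $V_n^\circ$ be the optimal expected discounted reward over $n$ slots, as a function of the belief vector. The following facts are standard; compare Wang et al. (2012b, Lemma 4).

**Lemma 1.** *$V_n^\circ$ is symmetric. In each coordinate it is convex, with slopes in $[0,\kappa/(1-\rho)]$.*

*Proof.* Symmetry is clear. Let $F$ be convex with slopes in $[0,s]$. Then $OF$ is the supremum, over supporting lines $\ell$ of $F$ at interior points, of the lines $\kappa xF(1)+\epsilon x\ell(1)+(1-x)\ell(0)$. Their slopes $\kappa(F(1)-\ell(0))+\epsilon(\ell(1)-\ell(0))$ lie in $[0,s]$. One step of dynamic programming therefore preserves convexity and turns a slope bound $s$ into $\kappa+\beta\rho s$. Induction on $n$ completes the proof. ∎

### 2.2 Relaxation by Free Observations

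Put
$$v=\max\{\omega_o,\phi q\},\qquad w=Tv,$$
so that $\omega_o\le w\le v<q$. Call an arm *high* if its belief is $q$, and *low* if its belief lies in $[a,w]$. We work under either of two conditions:

- **(C1)** $\phi w\le a$.
- **(C2)** $M=1$, $\ b\le a$, $\ \epsilon q\le a$ and $\phi^2\omega_o\le a$.

Note that $\epsilon q\le a$ is equivalent to $\phi q\le\omega_o$, and hence to $v=w=\omega_o$.

In the *relaxed system*, every passive high arm is observed as if it were active, but earns nothing. The set
$$\mathcal X=([a,w]\cup\{q\})^N$$
is then invariant under all actions, and the posteriors arising from it lie in $[0,v]\cup\{1\}$.

Let $V_n\ge V_n^\circ$ be the optimal value of the relaxed system, and let $U_n(z_1,\dots,z_N)=\beta V_n(Tz_1,\dots,Tz_N)$. With $n+1$ slots left, the value of activating the set $A$ is
$$Q(A)=\kappa\sum_{i\in A}\omega_i+\mathbb E\,U_n(\text{posteriors}).$$

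**Lemma 2.** *$U_n$ is symmetric. Fix all but two coordinates, and let $(x,y)\in[0,1)^2$. There is a function $\alpha$, affine in each of its two variables, such that $\alpha\le U_n$ on $[0,1]^2$ with equality at $(x,y)$. In particular, $U_n$ is convex in each coordinate.*

*Proof.* Symmetry is clear. Write an optimal policy for the beliefs $(Tx,Ty)$ as a function of the observation history. Since $Tx,Ty<q$, either arm is high only directly after one of its own ACKs. The free observations used by this policy are therefore available from any other initial pair, and additional ones can be ignored. The value of this fixed policy is affine in each initial belief, which gives $\alpha$. ∎

### 2.3 The Value of Information

Let $F$ be convex on $[0,1]$, with chord $L(x)=xF(1)+(1-x)F(0)$. For $x<1$ define
$$\Lambda_F(x)=\frac{L(x)-F(x)}{1-x}\ge0 .$$
This is the value of learning the arm's state, divided by the probability that the arm is bad. By definition,
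$$F(x)=L(x)-(1-x)\Lambda_F(x),\qquad OF(x)=L(x)-(1-x)\Lambda_F(\phi x).\tag{1}$$
The function $L-F$ is concave and vanishes at both endpoints. Hence
$$\frac{z(1-x)}{x(1-z)}\,\Lambda_F(x)\le\Lambda_F(z)\le\Lambda_F(x)\qquad(0\le z\le x,\ 0<x<1).\tag{2}$$
The gain from activating an otherwise unobserved arm is thus
$$\begin{aligned}G_F(x)&:=\kappa x+OF(x)-F(x)\\&=\kappa x+(1-x)[\Lambda_F(x)-\Lambda_F(\phi x)]\le\kappa[x+(1-x)\Lambda_F(x)].\end{aligned}\tag{3}$$

A *section* of $U_n$ is the function of one coordinate obtained by fixing the others in $[0,v]\cup\{1\}$. It is a *1-section* if one of the fixed coordinates equals $1$. We use the same names for averages of such functions plus constants, since the bounds below are preserved by these operations.

Define constants $\lambda$ and $\lambda_1$ by
$$\text{(C1):}\quad\lambda=\lambda_1=\frac{\kappa\rho v}{\epsilon+\kappa w};\qquad\qquad\text{(C2):}\quad\lambda=2\kappa\rho,\quad\lambda_1=\frac{\kappa q}{1+\kappa q}\,\lambda .$$
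If both conditions hold, either choice may be used throughout. We prove the following two statements by a joint induction.

- **(My$_n$)** With $n$ slots left in the relaxed system, every myopic action is optimal at every state of $\mathcal X$.
- **(Inf$_n$)** Every section $F$ of $U_n$ satisfies $G_F\le\kappa q$ on $[a,w]$ and $\Lambda_F(v)\le\lambda$. Every 1-section satisfies $\Lambda_F(v)\le\lambda_1$.

**Lemma 3.** *Assume (C1) or (C2), and let $n\ge1$. Then (Inf$_{n-1}$) and (My$_n$) imply (Inf$_n$).*

*Proof.* Fix the beliefs of all arms except $j$ in $[a,w]\cup\{q\}$. Write $V(x)$ for $V_n$ as a function of the belief of $j$. We must bound the section $S=\beta V\circ T$.

Among the other arms, let $R$ be the best $M-1$ and let $k$ be the next best. Let $F(z)$ be the immediate reward of $R$ plus the expectation of $U_{n-1}$, when only $R$ is activated among the other arms and $j$ has posterior $z$. Define $\tilde F$ in the same way with $R\cup\{k\}$. Both are sections of $U_{n-1}$. By (My$_n$),
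$$\begin{gathered}V(a)=\tilde F(a),\qquad V(q)=\kappa q+OF(q),\\ V(x)=\max\{\tilde F(x),\,\kappa x+OF(x)\}\quad(a\le x\le w).\end{gathered}\tag{4}$$
If $k$ is low, then $\tilde F(x)-F(x)$ is a gain (3) at the belief of $k$. If $k$ is high, it is observed in either case, so $\tilde F=F+\kappa q$.

Put $\Delta=vV(q)+(1-v)V(a)-V(w)$, so that $(1-v)\Lambda_S(v)=\beta\Delta$. If $k$ is high, then $V=\tilde F$ on $[a,w]$ and $V(q)=O\tilde F(q)$. In that case (1) gives
$$\Delta=(1-w)\Lambda_{\tilde F}(w)-vb\,\Lambda_{\tilde F}(\phi q)-(1-v)(1-a)\Lambda_{\tilde F}(a).\tag{5}$$

*Condition (C1).* We first check that $\lambda\le\kappa\rho$, which is equivalent to $\kappa(1-w)\le1-v$. This is clear if $v=w$. If $v=\phi q$, then $b=(1-v)(1-\kappa q)$, and so
$$\kappa(1-w)=\kappa(1-v)(1+\epsilon q-a)\le1-v .$$

The definition of $\lambda$ gives $\kappa[w+(1-w)\lambda]=\lambda+\kappa a$. By (2) and (3), any convex function with $\Lambda(v)\le\lambda$ therefore has gains at most $\lambda+\kappa a\le\kappa q$ on $[a,w]$. It remains to prove $\Delta\le(1-v)\lambda$.

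Suppose $k$ is low. Then $\tilde F(a)\le F(a)+\lambda+\kappa a$. Using (4), (1) and $w=vq+(1-v)a$, we get
$$\Delta\le(1-v)\lambda+(1-w)\Lambda_F(\phi w)-vb\,\Lambda_F(\phi q)-(1-v)(1-a)\Lambda_F(a).$$
We have $1-w=vb+(1-v)(1-a)$ and $\phi w\le\min\{\phi q,a\}$. By (2), the last three terms have a nonpositive sum.

Suppose $k$ is high. If $v=w$, the claim is immediate from (5). If $v=\phi q$, then (5) and $w\le v$ give $\Delta\le(1-w-vb)\Lambda_{\tilde F}(v)\le(1-v)\lambda$.

*Condition (C2).* Here $v=w=\omega_o$. We claim that
$$\Lambda_S(y)-\Lambda_S(z)\le\kappa\rho\qquad\text{if }0\le z\le y\le\omega_o\text{ and }Tz\ge\phi Ty.\tag{6}$$
Put $t=(y-z)/(1-z)$. By (4) and (Inf$_{n-1}$), we have $V(Tz)\le\kappa q+F(Tz)$. Hence
$$\begin{aligned}\beta^{-1}(1-y)[\Lambda_S(y)-\Lambda_S(z)]&=tV(q)+(1-t)V(Tz)-V(Ty)\\&\le\kappa(q-Ty)+(1-Ty)\Lambda_F(\phi Ty)\\&\qquad-tb\,\Lambda_F(\phi q)-(1-t)(1-Tz)\Lambda_F(Tz).\end{aligned}$$
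Since $1-Ty=tb+(1-t)(1-Tz)$, the last three terms again have a nonpositive sum. As $q-Ty=\rho(1-y)$, this proves (6).

Taking $z=\phi y$ in (6) gives $G_S(y)\le\kappa[y+\rho(1-y)]\le\kappa q$ for $y\le\omega_o$. Next choose $z_0\in[0,\omega_o]$ with $Tz_0=\max\{a,\phi\omega_o\}$. By (C2), inequality (6) applies to both $(z,y)=(0,z_0)$ and $(z,y)=(z_0,\omega_o)$. Since $\Lambda_S(0)=0$, we obtain $\Lambda_S(\omega_o)\le2\kappa\rho=\lambda$.

Finally, let $S$ be a 1-section. Since $M=1$, arm $k$ is high, and it returns an ACK with probability $\kappa q$. Thus
$$\Lambda_{\tilde F}(\omega_o)\le\kappa q\lambda_1+(1-\kappa q)\lambda=\frac{\lambda}{1+\kappa q}.$$
Applying the lower bound in (2) to the two negative terms of (5) gives
$$\Delta\le(1-\omega_o)(1-\epsilon q-b)\Lambda_{\tilde F}(\omega_o).$$
Since $1-\epsilon q-b=\kappa q$, this yields $\Lambda_S(\omega_o)\le\lambda_1$. ∎

**Lemma 4.** *Under (C1) or (C2),*
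$$(1+\epsilon\rho)\lambda_1+b\lambda+\epsilon\rho\le1.\tag{7}$$

*Proof.* Under (C1), clearing the denominator turns (7) into
$$\kappa\rho v(b+\epsilon\rho)+\epsilon\rho(\epsilon+\kappa w)\le\epsilon+\kappa a .$$
Since $\rho\le q\le1$, it suffices to show $v(b+\epsilon q)+\epsilon w\le\epsilon+a$. If $v=\phi q$, the first term equals $\epsilon q\le\epsilon$, and $\epsilon w\le\phi w\le a$. If $v=\omega_o$, then $\epsilon q\le a$, so the first term is at most $a$ and the second is at most $\epsilon$.

Under (C2), use $2p/(1+p)\le(1+p)/2$ with $p=\kappa q$. This gives $\lambda_1\le\kappa\rho[1-(b+\epsilon q)/2]$. Also $\kappa(1+\epsilon\rho)\le1$ and $\rho(1+b)\le\rho+a=q$. The left side of (7) is therefore at most
$$\rho+\tfrac32\rho b+\tfrac12\epsilon\rho(1+b)\le\rho+\tfrac32b+\tfrac12\epsilon q\le\rho+b+a=1.\qquad∎$$

### 2.4 Optimality of the Myopic Policy

**Lemma 5.** *Assume (C1) or (C2), and let $n\ge1$. Then (My$_n$), (Inf$_{n-1}$) and (Inf$_n$) imply (My$_{n+1}$).*

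*Proof.* Let $A$ be a non-myopic action at a state of $\mathcal X$. Let $i$ be a best arm outside $A$ and $j$ a worst arm in $A$, with beliefs $x>y$. Put $A'=(A\setminus\{j\})\cup\{i\}$. It suffices to prove $Q(A')\ge Q(A)$. Indeed, finitely many such exchanges lead to a myopic action, and all myopic actions have the same value by symmetry.

If $i$ is high, it is observed under both actions. Then $Q(A')-Q(A)=\kappa q-G_F(y)\ge0$ for a section $F$ of $U_n$.

Now suppose $i$ is low, so that no arm outside $A$ is high. We condition on the observations of $A\setminus\{j\}$, which have the same law under both actions. We omit the current rewards of these arms.

*Step 1: expansion over two slots.* Suppose $A$ is played and $j$ returns no ACK. In the next slot, only the $M-1$ arms of $A\setminus\{j\}$ can rank strictly above $i$. Under (C1) we have $\phi y\le a$, so $j$ ranks last. Under (C2) we have $M=1$. In both cases, some myopic action in the next slot has the form $R\cup\{i\}$ with $j\notin R$. It is optimal by (My$_n$).

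Let $f(z,z')$ be the reward of $R$ in that slot plus the expectation of $U_{n-1}$, when arms $i,j$ end the slot with posteriors $z,z'$. The function $f$ is symmetric and inherits the support property of Lemma 2. Put $h(z)=f(z,1)$. Let $u(z)$ be $U_n$ with current posteriors $1,z$ for the two arms. Then $h$ and $u$ are 1-sections of $U_{n-1}$ and $U_n$, respectively.

Extend functions homogeneously to nonnegative vectors $\mu=(\mu_1,\mu_0)$ by
$$F[\mu]=(\mu_1+\mu_0)\,F\!\left(\frac{\mu_1}{\mu_1+\mu_0}\right),$$
and do the same in each argument of $f$. Put
$$X=(x,1-x),\quad Y=(y,1-y),\quad P=\begin{pmatrix}q&b\\a&1-a\end{pmatrix},\quad D=\begin{pmatrix}\epsilon&0\\0&1\end{pmatrix}.$$
Then
$$\begin{aligned}Q(A)&=\kappa y(1+u(x))+\beta\big\{\kappa\,Tx\,(1+h)[YDP]+f[YDP,XPD]\big\},\\Q(A')&\ge\kappa x(1+u(y))+\beta\big\{\kappa\,Ty\,(1+h)[XDP]+f[XDP,YPD]\big\}.\end{aligned}$$
The second line uses the feasible continuation $R\cup\{j\}$ after a failure of $i$.

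*Step 2: comparison of the three terms.* By (1) and (2),
$$\begin{aligned}xu(y)-yu(x)&=(x-y)u(0)-x(1-y)\Lambda_u(y)+y(1-x)\Lambda_u(x)\\&\ge(x-y)(u(0)-\lambda_1).\end{aligned}\tag{8}$$

Let $e_1=(1,0)$ and $e_0=(0,1)$. Every bilinear form $B$ satisfies
$$B(X,Y)-B(Y,X)=(x-y)[B(e_1,e_0)-B(e_0,e_1)].$$
Let $\ell$ be a supporting line of $h$ at $z=T\phi y$. Replacing $h$ by $\ell$, applying this identity and using $\ell(a)\le h(a)$, we get
$$Ty\,(1+h)[XDP]-Tx\,(1+h)[YDP]\ge(x-y)\big[\epsilon a(1+\ell(q))-q(1+h(a))\big].\tag{9}$$

Let $\alpha$ support $f$ at $(T\phi y,\phi Tx)$ as in Lemma 2. Put $\gamma=\alpha(1,0)-\alpha(0,1)$, $\mu=XDP$ and $\nu=YPD$. The bilinear identity and $q(1-a)-ab=\rho$ give
$$\alpha[\mu,\nu]-f[YDP,XPD]=(x-y)\big[\epsilon\rho\gamma-\kappa\epsilon a\,\alpha(q,1)-\kappa b\,\alpha(a,0)\big].$$

We claim that $f[\mu,\nu]\ge\alpha[\mu,\nu]-(x-y)\epsilon\rho\gamma$. This is clear if $\gamma\ge0$. If $\gamma<0$, symmetry of $f$ gives
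$$f[\mu,\nu]\ge\alpha[\nu,\mu]=\alpha[\mu,\nu]-(\mu_1\nu_0-\mu_0\nu_1)\gamma .$$
The claim then follows from the expansion
$$\begin{aligned}\mu_1\nu_0-\mu_0\nu_1=\epsilon\rho(x-y)+\kappa\big[&\epsilon qb\,xy+\epsilon ab\,x(1-y)\\&+ab(1-x)y+a(1-a)(1-x)(1-y)\big],\end{aligned}$$
whose bracket is nonnegative. Since $\alpha\le f$, we conclude that
$$f[XDP,YPD]-f[YDP,XPD]\ge-\kappa(x-y)\big[\epsilon a\,h(q)+b\,f(a,0)\big].\tag{10}$$

Adding (8), (9) and (10) with their weights yields
$$\frac{Q(A')-Q(A)}{\kappa(x-y)}\ge1-\lambda_1+u(0)-\beta\big\{q-\epsilon a+qh(a)+bf(a,0)+\epsilon a[h(q)-\ell(q)]\big\}.\tag{11}$$

*Step 3: the remaining terms.* In $u(0)$, the two arms begin the next slot with beliefs $q$ and $a$. Activate the first of them together with $R$. Since $f(a,\cdot)$ is a section of $U_{n-1}$ and $\phi q\le v$, equation (1) gives
$$u(0)\ge\beta\big[\kappa q+qh(a)+bf(a,0)-b\lambda\big].$$

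The function $g=h-\ell$ is convex and nonnegative, and it vanishes at $z\in[a,w]$. Moreover,
$$zg(1)\le zg(1)+(1-z)g(0)=(1-z)\Lambda_h(z)\le(1-z)\lambda_1 .$$
Therefore
$$g(q)\le\frac{q-z}{1-z}\,g(1)\le\frac{q-z}{z}\,\lambda_1\le\frac{\rho}{a}\,\lambda_1 .$$
Substituting both bounds into (11) gives
$$\frac{Q(A')-Q(A)}{\kappa(x-y)}\ge1-\lambda_1-\beta(\epsilon\rho+b\lambda+\epsilon\rho\lambda_1).$$
This is nonnegative by Lemma 4. ∎

**Theorem 1.** *Assume (C1) or (C2). Let the initial belief vector lie in $\mathcal X$ and have at most $M$ high arms, as the stationary vector $(\omega_o,\dots,\omega_o)$ does. Then the myopic policy is optimal in the original system for every finite horizon and every $\beta\le1$. It is also optimal over the infinite horizon for every $\beta<1$.*

*Proof.* Statements (Inf$_0$) and (My$_1$) hold because $U_0=0$. Lemmas 3 and 5 then give (My$_n$) for all $n$.

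From the given initial state, the myopic policy activates every high arm, and at most $M$ arms are high in the next slot. It thus never receives a free observation. Its value in the original system is therefore $V_n\ge V_n^\circ$, so it is optimal. For $\beta<1$, let $n\to\infty$. ∎

**Corollary 1.** *The conclusion of Theorem 1 holds if $\epsilon\le\min\{\sqrt{\epsilon_*},\,p_{10}/p_{00}\}$. If $M=1$ or $p_{01}\le p_{10}$, it holds for all $\epsilon\le\sqrt{\epsilon_*}$.*

*Proof.* The inequality $\epsilon^2\le\epsilon_*$ says that $\phi^2q\le a$. The inequality $\epsilon\le b/(1-a)$ says that $\phi\omega_o\le a$. Together they give $\phi w\le\phi v\le a$, which is (C1).

Next observe that
$$\epsilon_*=\frac aq\cdot\frac b{1-a},\qquad\frac aq-\frac b{1-a}=\frac{\rho(a-b)}{q(1-a)} .$$
If $a\le b$, then $\sqrt{\epsilon_*}\le b/(1-a)$, and the first assertion applies.

The remaining case is $M=1$ and $b/(1-a)<\epsilon\le\sqrt{\epsilon_*}$. Then $\epsilon<a/q$, $b<a$ and $\phi^2\omega_o\le\phi^2q\le a$. So (C2) holds. ∎

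Both bounds in Corollary 1 strictly exceed $\epsilon_*$ whenever $0<p_{01}<p_{11}<1$.

**Corollary 2.** *Under (C1) or (C2), and in particular in the ranges of Corollary 1, the myopic policy maximizes the long-run average reward from every initial belief vector.*

*Proof.* Take $\beta=1$. From the second slot on, all beliefs lie in $[a,q]$, so each slot has no ACK with conditional probability at least $b^M$. In such a slot every activated arm becomes low, and every low arm stays low. The myopic policy activates non-low arms first, so $N$ such slots in a row make all arms low.

The number $\tau$ of slots until all arms are low thus has finite mean. Theorem 1 applies from that time on. By Lemma 1, the myopic reward over $n$ slots falls short of $V_n^\circ$ by at most $M\,\mathbb E\tau+N\kappa/(1-\rho)$. This bound does not depend on $n$. ∎

## 3 Optimality for Large Homogeneous Systems

We return to the original system, with arbitrary $\epsilon\in(0,1)$, $\beta<1$ and an infinite horizon. Let $V^\circ=\lim_n V_n^\circ$. We apply the relaxation of Whittle (1988) and show that a small duality gap forces every optimal action to be myopic.

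Let $H$ be the optimal value of a single arm that is charged $m$ per activation. It is nonnegative, convex in the belief and continuous in $m$. It satisfies
$$H(x)=\max\big\{\beta H(Tx),\ \kappa x-m+\beta\kappa xH(q)+\beta(1-\kappa x)H(T\phi x)\big\}.$$
The *loss* of an action is $H(x)$ minus the corresponding term in this maximum. Put $d=\kappa\omega_o(1-\omega_o)$. Then $\phi(\omega_o+d)\le\omega_o$, because $\phi^{-1}\omega_o=\omega_o/(1-\kappa(1-\omega_o))\ge\omega_o+d$.

**Lemma 6.** *There is a charge $m$ for which the following hold, with $c=\kappa(1+\beta H(q))$.*

1. *$H(x)=c(x-\omega_o)^+$ on $[0,\omega_o+d]$.*
2. *The loss of activation is $c(\omega_o-x)^+$.*
3. *The loss of passivity is zero for $x\le\omega_o$, and at least $(1-\beta\rho)c(x-\omega_o)$ for $x>\omega_o$.*

*Proof.* The continuous function $m\mapsto m-c\,\omega_o$ is negative at $m=0$. It is positive at $m=\kappa$, where $H=0$. Choose a zero of this function. The active term then becomes
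$$c(x-\omega_o)+\beta(1-\kappa x)H(T\phi x).$$
Both $T$ and $T\phi$ preserve $[0,\omega_o]$. On this interval $\sup H\le\beta\sup H$, so $H=0$ there.

For $x>\omega_o$ we have $H(x)\ge c(x-\omega_o)>0$, and convexity gives $H(Tx)\le\rho H(x)$. Passivity therefore loses at least $(1-\beta\rho)H(x)$, and activation is optimal. Finally, $H(T\phi x)=0$ for $x\le\omega_o+d$. The three assertions follow. ∎

With this charge, define the duality gap
$$\Gamma(\boldsymbol\omega)=\frac{Mm}{1-\beta}+\sum_iH(\omega_i)-V^\circ(\boldsymbol\omega).$$
Substituting into the dynamic programming equation gives
$$\Gamma(\boldsymbol\omega)=\min_A\big\{\text{total loss of the arms under }A+\beta\,\mathbb E\,\Gamma(\text{next state})\big\}.\tag{12}$$
The minimizers are exactly the optimal actions. Thus $\Gamma\ge0$ is the least expected discounted total loss.

**Lemma 7.** *If $\Gamma(\boldsymbol\omega)<(1-\beta\rho)cd/8$, every optimal action at $\boldsymbol\omega$ is myopic.*

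*Proof.* Write $\Gamma=\Gamma(\boldsymbol\omega)$. Suppose an optimal $A$ contains an arm of belief $y$ and omits one of belief $x>y$. Let $A'$ exchange them. By (12) and Lemma 6,
$$\omega_o-d/2\le y<x\le\omega_o+d/2 .$$
Since $d\le\omega_o$, it follows that $y\ge d/2$ and $x\le3y$.

Let $W(z,z')$ and $\bar\Gamma(z,z')$ be the expectations of $V^\circ$ and $\Gamma$ in the next slot, when these two arms have beliefs $z,z'$ and the others evolve under $A$. Then
$$W(z,z')=\text{const}+H(z)+H(z')-\bar\Gamma(z,z').$$
Put $\Gamma_1=\bar\Gamma(q,Tx)$ and $\Gamma_0=\bar\Gamma(T\phi y,Tx)$. By (12), $\beta[\kappa y\Gamma_1+(1-\kappa y)\Gamma_0]\le\Gamma$. Consequently,
$$\beta\kappa\Gamma_1\le2\Gamma/d,\qquad\beta[\kappa x\Gamma_1+(1-\kappa x)\Gamma_0]\le3\Gamma.\tag{13}$$

By convexity, the slope of $W(z,\cdot)$ between $Ty$ and $Tx$ is at most its slope between $Tx$ and $\omega_o+d$. The latter interval has length at least $d/2$. Lemma 6 therefore gives
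$$W(z,Tx)-W(z,Ty)\le\rho(x-y)\big[c+2\bar\Gamma(z,Tx)/d\big].\tag{14}$$

By Lemma 1, $W(T\phi x,Ty)\ge W(T\phi y,Ty)$. The value of $A'$ minus that of $A$ is hence at least
$$\begin{aligned}&\kappa(x-y)\big\{1+\beta[W(q,Tx)-W(T\phi y,Tx)]\big\}\\&\quad-\beta\kappa x\,[W(q,Tx)-W(q,Ty)]-\beta(1-\kappa x)[W(T\phi y,Tx)-W(T\phi y,Ty)].\end{aligned}$$
Since $H(T\phi y)=0$, the first square bracket is at least $H(q)-\Gamma_1$. By (13) and (14), the whole expression is at least
$$(x-y)\big[(1-\beta\rho)c-8\Gamma/d\big]>0 .$$
This contradicts the optimality of $A$. ∎

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\beta\in(0,1)$ be arbitrary, and suppose that*
$$M\rho^{\lfloor N/M\rfloor}<\tfrac18(1-\epsilon)(1-\omega_o)(1-\beta)(1-\beta\rho).$$
*Then the myopic policy is optimal over the infinite horizon from the stationary belief vector.*

*Proof.* Follow the myopic policy from the stationary vector. By induction, at most $M$ beliefs exceed $\omega_o$ in any slot, and all of these arms are activated. Passive arms therefore incur no loss.

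Put $K=\lfloor N/M\rfloor$. In any slot, at least $M$ arms have not been activated during the preceding $K-1$ slots. Their beliefs are at least $T^K0=\omega_o(1-\rho^K)$. Each activated arm thus loses at most $c\,\omega_o\rho^K$.

At every state that the policy can reach, we obtain
$$\Gamma\le\frac{Mc\,\omega_o\rho^K}{1-\beta}<\frac{(1-\beta\rho)cd}{8}.$$
By Lemma 7 and symmetry, every myopic action is optimal at all these states. ∎

## 4 Numerical Comparison and Conclusion

### 4.1 Numerical Examples

The table compares the earlier bound on $\epsilon$ with those of Corollary 1. Entries are rounded down.

| $p_{01}$ | $p_{11}$ | Earlier bound $\epsilon_*$ | New bound, any $M$ | New bound, $M=1$ |
|---|---|---|---|---|
| 0.2 | 0.8 | 0.0625 | 0.250 | 0.250 |
| 0.1 | 0.9 | 0.0123 | 0.111 | 0.111 |
| 0.01 | 0.99 | 0.0001 | 0.010 | 0.010 |
| 0.05 | 0.8 | 0.0131 | 0.114 | 0.114 |
| 0.3 | 0.95 | 0.0225 | 0.071 | 0.150 |

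Theorem 1 can give more than its corollary. In the last row, (C2) holds up to $\epsilon=0.267$.

For Theorem 2, take the first row with $\beta=0.9$ and $M=1$. Here $\beta\rho>1/2$, so the condition of Wang et al. (2012b) fails. The myopic policy is optimal for all $\epsilon\le0.5$ when $N\ge13$, and for all $\epsilon\le0.9$ when $N\ge16$.

### 4.2 Conclusion and Future Work

The round-robin structure is not needed for the myopic policy to be optimal. The admissible error rate grows from $\epsilon_*$ to $\sqrt{\epsilon_*}$ when $M=1$ or $p_{01}\le p_{10}$, and by the factor $p_{11}/p_{01}$ otherwise. For the discounted infinite-horizon problem with stationary start, each choice of the other parameters leaves only finitely many values of $N$ undecided.

We have not proved optimality for all $\epsilon$ and all $N$ together. Our finite-horizon and discounted results also restrict the initial belief, whereas the round-robin argument covers all of $[p_{01},p_{11}]^N$ when $\epsilon\le\epsilon_*$. Removing either restriction appears to require comparing two arms whose beliefs are both well above $\omega_o$.
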